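# Personalized Influence Maximization for All Users of an Undirected Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized influence maximization asks for the $k$ other nodes that are most likely to activate a given target. A personalized service needs this answer for every user, and one pass over the network per user takes quadratic time. We show that on undirected networks, under the independent cascade model, all $n$ instances can be solved together in almost linear time. For all fixed $k$, $\varepsilon>0$ and $\xi>0$, our randomized algorithm runs in time $O(m\log^3 n+n^{1+\xi})$ on a network with $m$ edges. It gives every user a seed set whose activation probability is within an additive $\varepsilon$ of the optimum. No factor $1-1/e$ is lost, and nothing is assumed about degrees or cascade sizes. Directed networks behave differently. Under the Orthogonal Vectors conjecture, for every $\xi>0$ there is an $\varepsilon>0$ for which time $O((m+n)^{2-\xi})$ is impossible, even when $k=1$. The algorithm rests on a sunflower theorem for undirected cascades. Its hidden constants are enormous, so the result concerns complexity and is not yet a practical method.

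**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]; G.3 [Probability and Statistics]

**Keywords:** Personalization; Influence Maximization; Percolation; Fine-Grained Complexity

## 1. INTRODUCTION

Classical influence maximization [2] selects seeds for a network as a whole. Guo, Zhang, Zhou, Cao and Guo [1] posed the question that an individual would ask: which $k$ nodes influence me most? They gave greedy algorithms with ratio $1-1/e$ for one target. Their motivation was on-line services, for which they proposed a faster heuristic that confines the computation to a local community of the target. The heuristic has no guarantee.

Such a service has to answer the question for all of its users. Does each user require a separate pass over the network? Two examples show why this seems hard to avoid.

**Example 1.** Join $w$ and $v$ by many internally disjoint paths of length $d$, and give every edge probability $1/2$. Then $v$ activates $w$ with probability close to 1. Every other node has degree two and activates $w$ with probability at most $3/4$. So the only good seed can lie at any distance from the target.

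**Example 2.** Suppose that a cascade reaches a constant fraction of the network with constant probability. Then a linear number of nodes can have constant influence on each target, and exploring backwards from one target takes linear time. Sharing simulations among targets makes each evaluation cheap. However, there remain about $n^{k+1}$ pairs of a target and a seed set to evaluate.

There are thus three challenges.

- **Locality.** The relevant community of a target cannot be defined by graph distance.
- **Accuracy.** Greedy selection loses a constant factor, and exhaustive search costs $n^k$ per target.
- **Scalability.** Even for $k=1$, we cannot afford to look at every pair of users.

We overcome all three for undirected networks, fixed $k$ and fixed additive error $\varepsilon$. Theorem 1 gives every user a seed set within $\varepsilon$ of optimal, in total time $O(m\log^3n+n^{1+\xi})$. Theorem 2 shows that, under the Orthogonal Vectors conjecture, the exponent for directed networks tends to 2 or more as $\varepsilon\to0$.

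The algorithm uses a probabilistic notion of locality. We cut a simulated cascade graph at bridges into small blocks. If a candidate seed often shares a block with the target, recursion on the blocks will find the pair. Otherwise the candidate can be exchanged for one of a few *representatives*, which do not depend on the target. The exchange is possible because of Theorem 3: every large set of nodes contains many that almost never form two separate connected groups.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n,\ m$ | Numbers of nodes and edges |
| $\omega$ | Random graph of live edges |
| $x\leftrightarrow U$ | A live path joins $x$ to a node of $U$ |
| $R_w(U)$ | Probability that $U$ activates $w$ |
| $\Delta_w(v\mid W)$ | Marginal gain of $v$ given $W$ |
| $\sigma(Y)$ | Probability that two clusters each contain two or more nodes of $Y$ |
| $\lambda_A(v,w)$ | Probability that $v$ and $w$ share a block of $A$ |

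Section 2 defines the problem and proves the lower bound. Section 3 proves the sunflower theorem, and Section 4 gives the algorithm. Section 5 discusses related work, and Section 6 concludes.

## 2. ALL-TARGETS INFLUENCE MAXIMIZATION PROBLEM

### 2.1 Preliminaries

Let $G=(V,E)$ be a network under the independent cascade (IC) model. It is *undirected* if $p_{uv}=p_{vu}$ for all pairs. A cascade tries each undirected edge at most once. We may therefore declare each edge $e$ *live* with probability $p_e$, independently, and obtain a random graph $\omega$. Its connected components are called *clusters*, and a seed set activates the clusters that it meets [2]. Networks are undirected except in Section 2.3. Sampling an edge takes unit time.

A *bridge* is a live edge whose removal splits its cluster into two *sides*. A *piece* is the node set of a cluster or of a side of a bridge.

**LEMMA 1.** *(a) Two pieces that intersect are nested, or their union is a cluster.*

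*(b) Suppose that $x\leftrightarrow H$ and $x'\leftrightarrow H$, and that no piece disjoint from $H$ contains both $x$ and $x'$. Then there are edge-disjoint live paths from $x$ to $H$ and from $x'$ to $H$. Here $x=x'$ and paths of length zero are allowed.*

PROOF. (a) Contracting the live edges that are not bridges turns each cluster into a tree. The claim holds for the sides of edges in a tree.

(b) We may assume that $x\leftrightarrow x'$. If the paths do not exist, Menger's theorem gives one live edge whose removal separates both nodes from $H$. This edge is a bridge, and one of its sides meets $H$. The other side contains $x$ and $x'$ and is disjoint from $H$. □

For events $\mathcal A,\mathcal B$, let $\mathcal A\circ\mathcal B$ be the event that there are two disjoint edge sets whose states force $\mathcal A$ and $\mathcal B$ respectively. The van den Berg–Kesten–Reimer inequality [15, 16] states that, for arbitrary events of independent edges,

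$$\mathbb P(\mathcal A\circ\mathcal B)\le\mathbb P(\mathcal A)\,\mathbb P(\mathcal B).\tag{1}$$

We write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(x,p)$ for the relative entropy of a coin of bias $x$ from one of bias $p$. We use the chain rule, data processing, convexity, and superadditivity relative to a product measure.

### 2.2 Objective Function

As in [1], the influence of $U$ on a target $w$ is $R_w(U)=\mathbb P(w\leftrightarrow U)$, and

$$\mathrm{OPT}_w=\max\{R_w(U): U\subseteq V\setminus\{w\},\ |U|\le k\}.$$

The marginal gain of a node $v$ is

$$\Delta_w(v\mid W)=R_w(W\cup\{v\})-R_w(W)=\mathbb P(w\leftrightarrow v,\ w\not\leftrightarrow W).$$

The *all-targets problem with error $\varepsilon$* asks for sets $U_w\subseteq V\setminus\{w\}$ of size at most $k$ such that

$$R_w(U_w)\ge \mathrm{OPT}_w-\varepsilon\qquad\text{for every }w\in V.$$

**THEOREM 1.** *Fix $k\ge1$ and $\varepsilon,\xi\in(0,1)$. On every undirected IC network, the all-targets problem with error $\varepsilon$ can be solved with probability at least $1-1/n$ in time $O(m\log^3n+n^{1+\xi})$. The hidden constant depends only on $k,\varepsilon,\xi$.*

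If all edge probabilities are at least a fixed $p>0$, then $\mathrm{OPT}_w\ge p$ for every non-isolated $w$. Running the algorithm with error $\varepsilon p$ then gives every user a $(1-\varepsilon)$-approximation.

### 2.3 Hardness on Directed Networks

The Orthogonal Vectors (OV) problem asks whether two sets of $N$ Boolean vectors contain an orthogonal pair. The OV conjecture states that for every $\gamma>0$ there is a $C$ such that no randomized algorithm solves it in dimension $C\log_2N$ in time $O(N^{2-\gamma})$. It follows from the randomized Strong Exponential Time Hypothesis [13].

**THEOREM 2.** *Assume the OV conjecture, and fix $p,\xi\in(0,1)$. There is an $\varepsilon>0$ such that no randomized algorithm solves the all-targets problem with error $\varepsilon$ on directed networks in time $O((m+n)^{2-\xi})$. This holds for $k=1$, on acyclic networks in which every edge has probability $p$.*

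PROOF. Take the constant $C$ for $\gamma=\xi/2$. Split the coordinates into a constant number $J$ of groups, each of at most $(\xi/4)\log_2N$ coordinates. Choose $J$ large enough that $1-(1-p^2)^{J-1}\ge p$.

Create a node for each vector $a$ of the first set and each vector $w$ of the second. Also create a node $(i,x)$ for each group $i$ and each Boolean pattern $x$ on that group. Add an edge $a\to(i,x)$ if $a$ is orthogonal to $x$ on group $i$. Add an edge $(i,x)\to w$ if $w$ equals $x$ on group $i$. The network has size $O(N^{1+\xi/4})$.

If $a$ and $w$ are orthogonal on exactly $j$ groups, then $a$ activates $w$ with probability $1-(1-p^2)^j$. Any other eligible seed does so with probability at most $p$. Take $\varepsilon<p^2(1-p^2)^{J-1}$. The seed returned for $w$ must then be orthogonal to $w$ whenever such a vector exists. Checking the $N$ answers solves OV, and $(1+\xi/4)(2-\xi)<2-\xi/2$. □

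## 3. STRUCTURE OF UNDIRECTED CASCADES

Say that a node set $Y$ is *split* if two different clusters each contain at least two nodes of $Y$. Let $\sigma(Y)$ be the probability of this event. When $Y$ is not split, its nodes form at most one connected group, together with singletons.

**THEOREM 3 (sunflower theorem).** *For all $r\ge4$ and $\alpha\in(0,1)$ there is a number $F=F(r,\alpha)$ with the following property. In every undirected network, every set of $F$ nodes contains a set $Y$ with $|Y|=r$ and $\sigma(Y)\le\alpha$.*

Ramsey's theorem reduces the proof to the case of many nodes that look alike. If these are often split, we can separate any number of sizeable clusters at a constant cost in probability per cluster. An entropy inequality then forces a fixed share of the nodes into clusters of each of many size ranges, which is impossible.

### 3.1 Three Lemmas

We write $\omega-S$ for $\omega$ with the nodes of $S$ deleted.

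**LEMMA 2.** *Let $\mu$ be a distribution on $V$, let $S\subseteq V$ be fixed, and let $\Gamma$ consist of $g$ independent draws from $\mu$. Put*

$$X=\mu\{t\notin S:\ t\leftrightarrow\Gamma\text{ in }\omega-S\}.$$

*Then $\mathbb E\,\big|X-\mathbb E[X\mid\Gamma]\big|\le\sqrt{2/g}$.*

PROOF. Work in $\omega-S$, where draws that fall in $S$ belong to no cluster. Make two more draws $t,t'$. Given $\Gamma$, the mean of $X^2$ is the probability that both are joined to $\Gamma$. By Lemma 1(b) and (1),

$$\mathbb E\,\mathrm{Var}(X\mid\Gamma)\le\mathbb P(\text{some piece contains }t,t'\text{ and no draw of }\Gamma).$$

Call a pair of the $g+2$ draws *enclosed* if some piece contains exactly these two draws. If two different enclosed pairs share a draw, their pieces intersect and are not nested. By Lemma 1(a), their cluster contains exactly three draws. Hence each draw lies in at most two enclosed pairs, and there are at most $g+2$ such pairs. By symmetry, the probability above is at most $(g+2)/\binom{g+2}{2}\le2/g$. The Cauchy–Schwarz inequality finishes the proof. □

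The next lemma amounts to two steps of the Markov chain of van den Berg, Häggström and Kahn [17].

**LEMMA 3.** *Fix nodes $s,t$, and let $\omega,\omega'$ be independent samples. Let $S$ be the cluster of $s$ in $\omega'$. If $t\notin S$, let $T$ be the cluster of $t$ in $\omega-S$, and obtain $\omega^*$ from $\omega$ by deleting the edges between $T$ and $S$. Then:*

*(a) On the event $t\notin S$, the pair $(S,T)$ is distributed as the clusters of $s$ and $t$ in a single sample on the event $s\not\leftrightarrow t$.*

*(b) For every event $\mathcal A$, we have $\mathbb P(t\notin S,\ \omega^*\in\mathcal A)\le\mathbb P(\mathcal A)$.*

PROOF. Let $\omega''$ agree with $\omega'$ on the edges touching $S$, and with $\omega$ elsewhere. Whether $S$ equals a given set depends only on the edges touching that set. So $\omega''$ has the law of a sample. Its cluster of $s$ is $S$, and if $t\notin S$ its cluster of $t$ is $T$. This proves (a).

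For (b), fix a graph $\psi$ in which the cluster $T_0$ of $t$ avoids $s$. Only such graphs can occur as $\omega^*$. The event $\{t\notin S,\ \omega^*=\psi\}$ holds exactly when

- $\omega''$ agrees with $\psi$ on the edges touching $T_0$, and
- $\omega$ agrees with $\psi$ on all other edges.

The first condition depends only on $\omega'$ and on the edges of $\omega$ touching $T_0$. The two conditions are therefore independent, and their joint probability is $\mathbb P(\omega=\psi)$. Now sum over $\psi\in\mathcal A$. □

The third lemma is an entropy analogue of the fact that isolating cuts together cost at most twice a multiway cut [22].

**LEMMA 4.** *Let $C_1,\dots,C_M$ be the node sets of the clusters of fixed nodes $z_1,\dots,z_M$. Let $\mathcal D$ be the event that they are all different. Assume $\mathbb P(\mathcal D)>0$, and put $\nu=\mathbb P(\cdot\mid\mathcal D)$. If $\nu_i$ and $\mathbb P_i$ are the laws of $C_i$ under $\nu$ and $\mathbb P$, then*

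$$\sum_{i=1}^M\mathrm{KL}(\nu_i\,\|\,\mathbb P_i)\le16\ln\frac1{\mathbb P(\mathcal D)}.$$

PROOF. Contract the edges of probability 1, and replace the others by parallel edges of probability at most $1/2$. This changes neither side. For $p\le1/2$ and $a\in[0,1]$,

$$pa^2/2\ \le\ \mathrm{kl}(p(1-a),p)\ \le\ 2pa^2.\tag{2}$$

The lower bound holds because $\mathrm{kl}(\cdot,p)$ has second derivative at least $1/p$ on $(0,p]$. The upper bound follows from $\mathrm{kl}(x,p)\le(x-p)^2/(p(1-p))$.

Explore $C_i$ from $z_i$ by repeatedly querying the first unqueried edge that leaves the set found so far. Let $\tau$ be an unfinished transcript of this exploration. Let $e=xy$ be its next edge, with probability $p_\tau$, where $x$ has been found and $y$ has not.

Under $\nu$, condition on $\tau$ and on all edges other than $e$. If $y$ is joined without $e$ to some $z_j$ with $j\ne i$, then $e$ cannot be live. Otherwise $\mathcal D$ holds in both states of $e$, so $e$ is live with probability $p_\tau$. Consequently, for any event $\mathcal B$ that implies $\tau$ and does not depend on $e$,

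$$\nu(e\text{ live}\mid\mathcal B)=p_\tau\Big(1-\nu\big(y\in\textstyle\bigcup_{j\ne i}C_j\mid\mathcal B\big)\Big).\tag{3}$$

Define

$$a_\tau^-=\nu\big(y\in\textstyle\bigcup_{j<i}C_j\mid\tau\big),\qquad a_\tau^+=\nu\big(y\in\textstyle\bigcup_{j>i}C_j\mid\tau\big).$$

The finished transcript determines $C_i$. So the chain rule, (2) and (3) give

$$\mathrm{KL}(\nu_i\|\mathbb P_i)\le4\sum_\tau\nu(\tau)\,p_\tau\big((a_\tau^-)^2+(a_\tau^+)^2\big).\tag{4}$$

Now run the explorations one after another in the order $1,\dots,M$, reusing answers that are already known. The joint transcript has relative entropy at most $\Lambda:=\mathrm{KL}(\nu\|\mathbb P)=\ln(1/\mathbb P(\mathcal D))$.

Let $\pi$ be the joint transcript of the first $i-1$ explorations, and put $\beta=\nu(y\in\bigcup_{j>i}C_j\mid\pi,\tau)$. If $y$ lies in an earlier cluster, then $\beta=0$. Otherwise $e$ is a new query, and by (2) and (3) it contributes at least $p_\tau\beta^2/2$ to the chain rule. Since $\mathbb E_\nu[\beta\mid\tau]=a_\tau^+$, Jensen's inequality gives

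$$\sum_i\sum_\tau\nu(\tau)\,p_\tau(a_\tau^+)^2\le2\Lambda.$$

The order $M,\dots,1$ gives the same bound for $a_\tau^-$. Summing (4) over $i$ yields $16\Lambda$. □

### 3.2 Proof of the Sunflower Theorem

**LEMMA 5.** *For every $\delta\in(0,1)$ there are $\zeta>0$ and $N_0$ such that no undirected network has a set of $N\ge N_0$ nodes with both of the following properties.*

*(i) For some $\kappa\in[0,1]$, any three distinct nodes of the set lie in one cluster with probability within $\zeta$ of $\kappa$.*

*(ii) For independent uniform nodes $s,s',t,t'$ of the set, $\mathbb P(s\leftrightarrow s',\ t\leftrightarrow t',\ s\not\leftrightarrow t)\ge\delta$.*

PROOF. Suppose that such a set exists, and let $\mu$ be uniform on it. Put

$$c=\delta/2,\qquad \eta=\exp\Big(-\frac2c\Big(16\ln\frac1c+1\Big)\Big).$$

Let $C_1$ be the cluster of a node drawn from $\mu$. We shall prove that, for any positive integers $M,g$ satisfying

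$$\sqrt{2/g}+g\sqrt{\zeta+3/N}\le c^M,\tag{5}$$

we have

$$\mathbb P\Big(\frac{\eta}{2g}<\mu(C_1)\le\frac2{cM}\Big)\ge\frac\eta2.\tag{6}$$

This suffices. Choose $J>2/\eta$ pairs $(M_j,g_j)$ in turn, with $M_j$ increasing, $\sqrt{2/g_j}\le c^{M_j}/2$ and $2/(cM_{j+1})\le\eta/(2g_j)$. Then choose $\zeta$ and $N_0$ so that all these pairs satisfy (5). The $J$ events in (6) are disjoint, and their probabilities sum to more than 1.

To prove (6), let $z_1,\dots,z_M$ and the $g$ members of $\Gamma$ be independent draws from $\mu$. Let $C_i$ be the cluster of $z_i$. Let $\mathcal D_j$ be the event that $C_1,\dots,C_j$ are all different, and put $q_j=\mathbb P(\mathcal D_j)$, with $q_0=1$. Probabilities now include the draws.

*Step 1: a random cluster meets every fixed set proportionally.* Let $S$ be the cluster of a further draw $s$ in an independent sample $\omega'$. For a fixed set $Q$, put $f=1_Q-\mu(Q)$, so that $f$ has mean zero and $|f|\le1$. With two more draws $u,u'$,

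$$\mathbb E\big(\mu(S\cap Q)-\mu(S)\mu(Q)\big)^2=\mathbb E\big[f(u)f(u')\,(1_{\{u,u'\in S\}}-\kappa)\big]\le\zeta+3/N.\tag{7}$$

The inequality uses (i), and $3/N$ bounds the probability that $s,u,u'$ are not distinct.

*Step 2: one more cluster can be separated at constant cost.* We claim that, for $0\le j<M$,

$$\mathbb P(\mathcal D_{j+1},\ z_{j+1}\leftrightarrow\Gamma)\ge c\,q_j.\tag{8}$$

We use induction on $j$, so we may assume $q_j\ge c^j$.

Put $t=z_{j+1}$, and let $Q$ be its cluster in $\omega$. Form $T$ and $\omega^*$ as in Lemma 3. Let $\mathcal T$ be the event that $t\notin S$ and $T$ meets $\Gamma$. Suppose that

- $\mathcal D_j$ holds in $\omega$,
- $\mathcal T$ holds, and
- every one of $z_1,\dots,z_j$ that lies in $Q$ also lies in $S$.

The graph $\omega^*$ is a subgraph of $\omega$, and its cluster of $t$ is $T\subseteq Q\setminus S$. So the event in (8) holds in $\omega^*$.

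Now condition on $\omega,\omega',s,t,\Gamma$ and on which cluster of $\omega$ contains each of $z_1,\dots,z_j$. On $\mathcal D_j$, at most one of these nodes lies in $Q$, and it has law $\mu(\cdot\mid Q)$. The third condition therefore has conditional probability at least $\mu(S\cap Q)/\mu(Q)$. By Lemma 3(b), the left side of (8) is at least

$$\mathbb E\Big[1_{\mathcal D_j}1_{\mathcal T}\frac{\mu(S\cap Q)}{\mu(Q)}\Big]\ \ge\ \mathbb E\big[1_{\mathcal D_j}1_{\mathcal T}\,\mu(S)\big]-g\sqrt{\zeta+3/N}.\tag{9}$$

For this inequality, note that $\mathcal T$ implies that $\Gamma$ meets $Q$. Given $S$ and $Q$, this has probability at most $g\mu(Q)$. The error is thus at most $g\,\mathbb E|\mu(S\cap Q)-\mu(S)\mu(Q)|$, and (7) applies because $Q$ is independent of $S$.

Averaging $1_{\mathcal T}$ over $t$ gives the variable $X$ of Lemma 2. Replacing $X$ by $\mathbb E[X\mid S,\Gamma]$ costs at most $\sqrt{2/g}$. Since $\mathcal D_j$ is independent of $(S,\Gamma)$, we obtain

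$$\mathbb E\big[1_{\mathcal D_j}1_{\mathcal T}\,\mu(S)\big]\ge q_j\,\mathbb E[\mu(S)X]-\sqrt{2/g}.$$

By Lemma 3(a) and (ii),

$$\mathbb E[\mu(S)X]=\mathbb P(s\leftrightarrow s',\ t\leftrightarrow\Gamma,\ s\not\leftrightarrow t)\ge2c.$$

By (5) and (9), the left side of (8) is at least $2cq_j-c^M\ge cq_j$. This proves (8), and with it $q_M\ge c^M$.

*Step 3: entropy.* Let $\widetilde{\mathbb P}=\mathbb P(\cdot\mid\mathcal D_M)$. By (8) and symmetry, $\widetilde{\mathbb P}(z_1\leftrightarrow\Gamma)\ge c$. The clusters are disjoint on $\mathcal D_M$, so $\widetilde{\mathbb E}\,\mu(C_1)\le1/M$. By Markov's inequality, the event

$$\mathcal A=\{z_1\leftrightarrow\Gamma,\ \mu(C_1)\le2/(cM)\}$$

has $\widetilde{\mathbb P}(\mathcal A)\ge c/2$.

For a random object $O$, let $I(O)$ be the relative entropy of its law under $\widetilde{\mathbb P}$ from its law under $\mathbb P$. Put $\mathbf z=(z_1,\dots,z_M)$ and $q(\mathbf z)=\mathbb P(\mathcal D_M\mid\mathbf z)$.

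By the chain rule, $I(z_i,C_i)$ is $I(z_i)$ plus the conditional relative entropy of $C_i$ given $z_i$. Superadditivity gives $\sum_iI(z_i)\le I(\mathbf z)$. Under $\mathbb P$, the law of $C_i$ given $\mathbf z$ depends only on $z_i$. By convexity, conditioning on all of $\mathbf z$ can therefore only increase the second term. Lemma 4 now gives

$$\sum_iI(z_i,C_i)\le I(\mathbf z)+16\,\widetilde{\mathbb E}\ln\frac1{q(\mathbf z)}\le16\ln\frac1{q_M}\le16M\ln\frac1c.$$

The middle step uses $I(\mathbf z)=\widetilde{\mathbb E}\ln(q(\mathbf z)/q_M)\ge0$.

By symmetry, $I(z_1,C_1)\le16\ln(1/c)$. Adding $\Gamma$ does not change this quantity, because under both measures it is independent of $(z_1,C_1)$ and has the same law. Data processing and the bound $\mathrm{kl}(x,p)\ge x\ln(1/p)-1$ give

$$\frac c2\ln\frac1{\mathbb P(\mathcal A)}-1\le16\ln\frac1c,$$

that is, $\mathbb P(\mathcal A)\ge\eta$. Finally, $\mathbb P(z_1\leftrightarrow\Gamma,\ \mu(C_1)\le\eta/(2g))\le\eta/2$. This proves (6). □

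PROOF OF THEOREM 3. Put $\delta=\alpha/(4r^4)$. Take $\zeta,N_0$ from Lemma 5, and let $N=\max\{N_0,r,24\}$.

Color each triple of nodes by the probability that it lies in one cluster, rounded down to a multiple of $\zeta$. Call a quadruple *high* if it is split with probability more than $4\delta$. By Ramsey's theorem, for large enough $F$, every set of $F$ nodes contains $N$ nodes on which both colorings are constant.

These nodes satisfy (i). If their quadruples were high, the probability in (ii) would be at least $(1-6/N)\cdot4\delta/3\ge\delta$, contradicting Lemma 5. So none is high, and any $r$ of the nodes form a set $Y$ with $\sigma(Y)\le\binom r4\,4\delta\le\alpha$. □

## 4. APPROXIMATE ALGORITHMS

Fix $k,\varepsilon,\xi$, and define the constants

$$\alpha=\frac{\varepsilon}{31k},\quad b=\lceil2\alpha^{-2k/\xi}\rceil,\quad h=\lceil8b/\alpha^2\rceil,\quad r=\lceil kh/\alpha\rceil,\quad F=F(r,\alpha).$$

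We assume that $n$ exceeds a constant depending on these. Smaller instances are solved exhaustively.

### 4.1 Exchanging a Seed

Fix $A\subseteq V$. A piece is *light* if it contains at most $|A|/b$ nodes of $A$, and *heavy* otherwise. A sample $\omega$ partitions $A$ into *blocks* as follows.

- If a cluster contains at most $2|A|/b$ nodes of $A$, these nodes form one block.
- In any other cluster, the light pieces are nested or disjoint, by Lemma 1(a). The nodes of $A$ in each maximal light piece form one block.
- Each remaining node of $A$ forms a block by itself.

Every block has at most $\max\{1,2|A|/b\}$ nodes. Two nodes of $A$ in a common light piece always share a block. Let $\lambda_A(v,w)$ be the probability that $v$ and $w$ share a block.

Now let $Y\subseteq A$ have size $r$. Let $\mu$ be uniform on $Y$, and let $H$ consist of $h$ independent draws from $\mu$. The *kernel* $K$ is the union of the clusters that contain at least two nodes of $Y$. If $Y$ is not split, then $K$ is empty or a single cluster. Put

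$$\theta_y=\mathbb P(y\in K),\qquad\theta=\mathbb E\,\mu(K)=\frac1r\sum_{y\in Y}\theta_y.$$

For $v\in Y$, the *defect* of $(v,Y)$ is the largest of the three numbers

$$\sigma(Y),\qquad \mathbb P(v\text{ lies in a heavy piece disjoint from }H),\qquad\theta_v-\theta.\tag{10}$$

The defect does not involve any target.

**LEMMA 6.** *Every set of $F$ nodes of $A$ contains a set $Y$ of size $r$ and a node $v\in Y$ such that $(v,Y)$ has defect at most $\alpha$.*

PROOF. Take $Y$ from Theorem 3, and draw $v$ from $\mu$. Among the $h+1$ draws that make up $v$ and $H$, call one *exposed* if some heavy piece contains it and no other draw. Choose such a piece for each exposed draw.

No two chosen pieces are nested. By Lemma 1(a), two of them can intersect only in a cluster with exactly two draws. So each node lies in at most two chosen pieces. As the pieces are heavy, at most $2b$ draws are exposed.

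By symmetry, the second number in (10) has average at most $2b/h\le\alpha^2/4$ over $v\in Y$. It exceeds $\alpha$ for at most an $\alpha/4$ fraction of $Y$. The third number exceeds $\alpha$ for at most a fraction $\theta/(\theta+\alpha)\le1-\alpha/2$. Some $v$ avoids both exceptions. □

**LEMMA 7.** *Suppose that $(v,Y)$ has defect at most $3\alpha$. For every $w\in A\setminus\{v\}$ and every $W\subseteq V$ with $|W|<k$, there is a node $y\in Y\setminus\{v,w\}$ with*

$$\Delta_w(y\mid W)\ge\Delta_w(v\mid W)-\lambda_A(v,w)-27\alpha.$$

PROOF. Let $\mathcal E$ be the event that $w\leftrightarrow H$ and no node of $W$ is joined to $H$. We compare both marginal gains with $\theta\,\mathbb P(\mathcal E)$.

Let $\mathcal B$ be the event that $Y$ is split, or that some node of $W\cup\{w\}$ outside $K$ is joined to $H$. A cluster outside $K$ contains at most one node of $Y$. Hence $\mathbb P(\mathcal B)\le3\alpha+kh/r\le4\alpha$.

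*Upper bound for $v$.* Suppose that $w\leftrightarrow v$ and $w\not\leftrightarrow W$. Exclude three events: that $v$ and $w$ share a block, that $v$ lies in a heavy piece disjoint from $H$, and $\mathcal B$. Their total probability is at most $\lambda_A(v,w)+7\alpha$.

Every piece containing both $v$ and $w$ now meets $H$, and this includes their cluster. By Lemma 1(b), they have edge-disjoint live paths to $H$. No node of $W$ is joined to $H$, since it would then share the cluster $K$ with $w$.

The path from $w$ and the non-live edges together force $\mathcal E$. The path from $v$ forces $v\leftrightarrow H$ using other edges. We may therefore apply (1) for each fixed $H$. If $v\notin H$, then $v\leftrightarrow H$ implies $v\in K$. It follows that

$$\begin{aligned}\Delta_w(v\mid W)&\le\lambda_A(v,w)+7\alpha+\theta_v\,\mathbb P(\mathcal E)+h/r\\&\le\lambda_A(v,w)+\theta\,\mathbb P(\mathcal E)+11\alpha.\end{aligned}\tag{11}$$

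*Lower bound for the average node of $Y$.* Put $X=\mu\{y:y\leftrightarrow H\}$. Always $X\le\mu(K)+h/r$. Also $X\ge\mu(K)$, unless $Y$ is split or $H$ misses $K$. Since $x(1-x)^h\le1/h$ on $[0,1]$,

$$\mathbb E|X-\mu(K)|\le h/r+3\alpha+1/h\le5\alpha.$$

The kernel is independent of $H$, so also $\mathbb E\big|\mathbb E[X\mid H]-\theta\big|\le5\alpha$. Lemma 2, with $S=\emptyset$, now gives

$$\mathbb E|\mu(K)-\theta|\le10\alpha+\sqrt{2/h}\le11\alpha.$$

On $\mathcal E\setminus\mathcal B$, the cluster of $w$ is $K$ and avoids $W$. Therefore

$$\frac1r\sum_{y\in Y}\Delta_w(y\mid W)\ge\mathbb E[\mu(K)1_{\mathcal E}]-4\alpha\ge\theta\,\mathbb P(\mathcal E)-15\alpha.\tag{12}$$

The terms $y=v$ and $y=w$ contribute at most $2/r\le\alpha$ to the left side. Comparing (11) with (12) proves the lemma. □

### 4.2 Selecting Representatives

Algorithm 1 takes a set $A$ and a *pool* of $D=\lceil\ln^2n\rceil$ samples. It estimates defects by replacing probabilities over $\omega$ in (10) with averages over the pool. The average over the $r^h$ values of $H$ is computed exactly.

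**Algorithm 1: Representatives**

**Input:** a set $A$ and a pool of samples. **Output:** a set $P\subseteq A$.

1. Set $P\leftarrow\emptyset$ and $A'\leftarrow A$.
2. Repeat $\lceil6F\ln n\rceil$ times:
   - If $|A'|<F$, return $P\cup A'$.
   - Move a uniformly random set $Z$ of $F-1$ nodes from $A'$ to $P$.
   - Delete from $A'$ every $v$ for which some $r$-set $Y$, with $v\in Y\subseteq Z\cup\{v\}$, gives estimated defect at most $2\alpha$.
3. Report failure.

**LEMMA 8.** *Suppose that every estimated defect is within $\alpha$ of the true one. With probability $1-O(n^{-5})$, Algorithm 1 returns a set $P$ of size $O(\log n)$. For each $v\in A\setminus P$ there is then a set $Y\subseteq P\cup\{v\}$ such that $(v,Y)$ has defect at most $3\alpha$.*

*After $O(m+n)$ preprocessing per sample, the algorithm runs in time $|A|\log^{O(1)}n$. The blocks of $A$ in any sample can be found within the same time.*

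PROOF. Consider a round, and let $v$ be uniform in $A'\setminus Z$. Given the $F$-set $Z\cup\{v\}$, the node $v$ is uniform in it. By Lemma 6, it is deleted with probability at least $1/F$. So each round multiplies the expected size of $A'$ by at most $1-1/F$, which gives the failure bound. The size and defect bounds follow from the construction.

For the running time, preprocess each sample by building its bridge forest and a lowest common ancestor structure. The subforest spanned by $A$, with unmarked paths compressed, has size $O(|A|)$. It can be built in time $O(|A|\log n)$. Its trees and the sides of its edges give exactly the nonempty intersections of pieces with $A$. The blocks can thus be read off in linear time.

In each round there are constantly many choices of $Y\setminus\{v\}$. The first and third numbers in (10) need only cluster labels. For the second, a sequence $H$ containing $v$ contributes zero. For each of the constantly many sequences drawn from $Z$, a linear-time traversal marks all nodes that lie in a heavy piece disjoint from $H$. A round therefore takes time $O(D|A|)$. □

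### 4.3 All-Targets Algorithm

Put $\ell=\lceil\ln n/\ln(b/2)\rceil$ and $\rho=\lceil4\alpha^{-\ell}\ln n\rceil$. By the choice of $b$, we have $\rho=O(n^{\xi/(2k)}\log n)$.

**Algorithm 2: All-Targets Seed Selection**

**Input:** an undirected network. **Output:** a seed set $U_w$ for every $w$.

1. Draw independent pools $\Omega_0,\dots,\Omega_\ell$ of $D$ samples each. Set $L_w\leftarrow\emptyset$ for all $w$.
2. Make $\rho$ runs. Each starts from the partition $\{V\}$ and does the following for $i=0,\dots,\ell-1$:
   - For each part $A$, compute representatives $P$ by Algorithm 1 with pool $\Omega_i$. Add $P\setminus\{w\}$ to $L_w$ for every $w\in A$.
   - Pick a sample uniformly from $\Omega_i$, and replace each part by its blocks in that sample.
3. For each $w$, output the subset of $L_w$ of size at most $k$ that is joined to $w$ in the most samples of $\Omega_\ell$.

PROOF OF THEOREM 1. *The pools are accurate.* Given $\Omega_0,\dots,\Omega_{i-1}$, at most $nD^i$ sets can occur as parts at level $i$. The pool $\Omega_i$ is independent of these sets. For each such set $A$, we require that $\Omega_i$ estimate all defects and all values $\lambda_A(v,w)$ within $\alpha$. We also require that $\Omega_\ell$ estimate all values $R_w(U)$ with $|U|\le k$ within $\alpha$.

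There are $\exp(O(\log n\log\log n))$ requirements. By Hoeffding's inequality, each fails with probability $\exp(-\Omega(\log^2n))$. So all hold with probability $1-O(n^{-2})$. Fix pools for which they do. The runs are then independent. They make at most $\rho\ell n$ calls to Algorithm 1, and by Lemma 8 all calls succeed with probability $1-O(n^{-2})$.

*Every pair is settled.* Say that a run *settles* two distinct nodes $v,w$ if it processes a part $A$ that contains both and has $\lambda_A(v,w)\le2\alpha$.

If the two nodes lie in a part with $\lambda_A(v,w)>2\alpha$, then at least an $\alpha$ fraction of the pool keeps them together. By induction on $i$, with probability at least $\alpha^i$ they are either settled before level $i$ or together at level $i$. At level $\ell$ all parts are singletons. So one run settles the pair with probability at least $\alpha^\ell$. With probability at least $1-n^{-2}$, every pair is settled by some run.

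*The lists contain good seeds.* Fix a target $w$, a node $v\ne w$, and a set $W$ with $|W|<k$. Consider a part $A$ at which $v,w$ are settled. If $v$ is a representative of $A$, then $v\in L_w$. Otherwise Lemmas 7 and 8 apply. In both cases, some $y\in L_w$ satisfies

$$R_w(W\cup\{y\})\ge R_w(W\cup\{v\})-29\alpha.$$

Start from an optimal seed set and replace its members in this way, one at a time. The result is a subset of $L_w$ of size at most $k$ and value at least $\mathrm{OPT}_w-29k\alpha$. Step 3 loses at most $2\alpha$ more. Hence

$$R_w(U_w)\ge\mathrm{OPT}_w-31k\alpha=\mathrm{OPT}_w-\varepsilon.$$

*Running time.* Drawing and preprocessing the pools takes time $O((m+n)\log^3n)$. The parts at each level are disjoint, so each run takes time $n\log^{O(1)}n$ by Lemma 8. Each list has size $O(\rho\log^2n)$. Step 3 therefore takes time $n^{1+\xi/2}\log^{O(1)}n$, which also bounds the time of Step 2. The total is $O(m\log^3n+n^{1+\xi})$. □

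If only some nodes may serve as seeds, we initialize $A'$ in Algorithm 1 to the eligible nodes of $A$. The same proof then gives Theorem 1 for the restricted problem.

## 5. RELATED WORK

Kempe, Kleinberg and Tardos [2] gave the $1-1/e$ guarantee for global influence maximization, and Guo et al. [1] introduced the personalized problem. Reverse sampling is due to Borgs et al. [3]. Seddighin [4] and Zhang [5] recently removed the multiplicative dependence of its running time on $k$. These methods optimize one objective per pass over the network. For undirected networks, Khanna and Lucier [6] showed that greedy selection beats $1-1/e$ by a constant. Schoenebeck and Tao [7] showed that the global problem remains APX-hard when $k$ is part of the input.

A second line of work evaluates given seeds. Cohen et al. [8] built sketch-based oracles for the spread of a seed set. Feng, Fu and Guo [9] gave a relative-error approximation scheme for the probability that one node reaches another. Neither addresses the search for the best seeds of every target.

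For $k=1$, our problem is a nearest-neighbor search in which similarity is connection probability. Locality-sensitive hashing [10] and the polynomial method [11] give subquadratic algorithms for such searches, but with exponents that tend to 2 as $\varepsilon\to0$. Rubinstein [14] showed that this is unavoidable for general point sets under the Strong Exponential Time Hypothesis. Theorem 2 has the same form, and uses the standard device of grouping coordinates. Theorem 1 shows that undirected cascades escape this barrier. The recursion in Algorithm 2 resembles data-dependent hashing [12], and Algorithm 1 uses random sampling in the style of Clarkson [23].

Theorem 3 is related to uniqueness of the giant cluster in percolation. Alon, Benjamini and Stacey [18] proved uniqueness on bounded-degree expanders. Easo and Hutchcroft [19] treated the supercritical phase on transitive graphs. Our algorithm needs a statement with no assumption on the graph or its phase. Among the tools, Lemma 3 comes from [17]. Combining (1) with the tree structure of clusters is in the spirit of Hutchcroft [20], and Gladkov [21] used decision trees to prove other inequalities for connection events.

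## 6. CONCLUSION AND FUTURE WORK

For fixed $k$ and fixed additive error, near-optimal personalized seeds for all users of an undirected IC network can be found in almost linear total time. Under the OV conjecture, this is impossible on directed networks.

Three questions remain. First, our bound on $F$ is a tower of exponentials, and a practical algorithm needs a far better one. Second, Theorem 1 gives a relative guarantee only for users whose optimum is bounded below by a constant. We do not know whether relative error is attainable for all users in the same time. Third, the all-targets problem under the linear threshold model is not covered by our argument.
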